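# Quantum algorithms for feedforward neural networks in time sublinear in the number of neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum algorithms of Allcock, Hsieh, Kerenidis and Zhang evaluate and train an error-tolerant feedforward neural network in time linear in its number of neurons $N$. So do their quantum-inspired classical counterparts. We ask whether every neuron has to be visited, and find that the classical and quantum answers differ. Let $\rho$ be the worst-case norm ratio of the inner products in the network, divided by the error tolerance. We give a quantum algorithm that evaluates a network with $L$ layers in time $\tilde O(\sqrt{LN}\rho^2)$, for any continuous activation function. For networks of width $n$ its running time is $\tilde O(L\min\{\sqrt n\rho^2,n\rho,n^2\})$. Once the depth is at least logarithmic, we prove that this is optimal up to logarithmic factors, and that the classical complexity is $\tilde\Theta(L\min\{n\rho^2,n^2\})$. We also give a training algorithm whose running time grows as $\sqrt N$, at a cost cubic in the number of training steps.

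## I. Introduction

The cost of running a neural network is usually measured by its number of connections $E$. Allcock, Hsieh, Kerenidis and Zhang [1] showed that this is not the right measure for networks that tolerate small errors in their inner products. Their quantum algorithm estimates the inner product at each neuron in turn, and takes time $\tilde O(NR_e/\epsilon)$. Here $N$ is the number of neurons, $\epsilon$ is the tolerance, and $R_e$ is an average of ratios of vector norms. They also observed that a sampling method of Tang [2] gives a classical algorithm that is linear in $N$. The quantum advantage they obtain therefore lies in the other parameters, and not in the size of the network.

Having passed from connections to neurons, it is natural to ask whether one can go further. The output of a network is often a single number, and nothing requires the hidden activations to be written down. *Must an algorithm pay for every neuron?*

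There are three difficulties. First, a layer need not be sparse, so searching for its active neurons may save nothing. Second, evaluating neurons recursively on demand multiplies the costs of successive layers. Third, a neuron that is estimated in superposition has no definite value. Different calls return different estimates, yet all neurons of the next layer must be consistent with one activation vector.

In this work we replace each layer by a short classical summary. It lists the large activations together with an importance sample of the small ones. Any neuron of the next layer can be estimated from the summary alone, so the costs of the layers add. We resolve the third difficulty by showing that samples taken from fluctuating estimates describe a single admissible activation vector, which the algorithm never computes. The resulting running time is optimal, and no classical algorithm matches its dependence on $N$.

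The closest earlier work is that of Kerenidis, Landman and Prakash [3], who estimate the neurons of a convolutional layer in superposition and then sample them. They set activations below a threshold to zero, and the size of the layer enters their running time through that threshold. Separating large from small entries in order to draw $k$ samples with $O(\sqrt{nk})$ queries is due to Hamoudi [4], for exact oracles. Sharing one $\ell_2$ sample among many inner products appears in the sublinear perceptron of Clarkson, Hazan and Woodruff [5]. Its quantum version [6] also recomputes weights from a stored history. Our training algorithm uses the fact that neurons interact only through inner products between samples, which is familiar from the mean-field theory of wide networks [7].

Other routes to a weak dependence on width have different restrictions. The coherent inference algorithm of [8] and the nested estimators of [9] have bounds that grow exponentially with depth. The algorithm of [10] works with the infinite-width kernel. The classical algorithms of [11, 12] treat sparsely activated two-layer networks after preprocessing. To our knowledge, the complexity of evaluating the networks of [1] has not previously been determined.

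## II. Results

We write $L$ for the number of layers, $n$ for the largest width, and $\rho=1+R/\epsilon$. The parameter $R$, defined below, is a worst-case version of the ratio that is averaged in $R_e$.

**Quantum Evaluation:** [See Theorem 1] *An $(\epsilon,\gamma)$-feedforward neural network can be evaluated in time $\tilde O(\sqrt{LN}\rho^2)$, and also in time $\tilde O(L\min\{\sqrt n\rho^2,n\rho,n^2\})$.*

**Quantum Training:** [See Theorem 2] *Training for $T$ iterations with mini-batches of size $M$ takes time $\tilde O(S^2(S+\rho^2)\rho\sqrt{LN})$, where $S=TM$.*

**Lower Bounds:** [See Theorems 3 and 4] *For $L$ at least a constant multiple of $\log n$, evaluation requires $\tilde\Omega(L\min\{\sqrt n\rho^2,n\rho,n^2\})$ quantum queries and $\tilde\Omega(L\min\{n\rho^2,n^2\})$ classical queries.*

The notation $\tilde O$ hides factors polylogarithmic in $N$, $S$, $\rho$ and $1/\gamma$. As in [1], data are held in quantum random access memory (qRAM). Arithmetic on registers is treated as exact and of unit cost, as are evaluations of the activation function, the cost function and their derivatives. Our algorithms need only query individual entries of the weights, biases and inputs. Our lower bounds also allow the $\ell_2$ binary search trees ($\ell_2$-BSTs) of [1], which store the signs of a vector's entries and partial sums of their squares.

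### A. Robust feedforward neural networks

Layer $l$ has $n_l$ neurons, a weight matrix $W^l$ with rows $W^l_j$, and a bias vector $b^l$. The activation function $f$ is continuous. For simplicity we take $n_L=1$.

Given the activations $a^{l-1}$, put $u^l_j=\langle W^l_j,a^{l-1}\rangle$. In the model of [1], this inner product may be replaced by any number $s$ with

$$|s-u^l_j|\le\epsilon\max\{1,|u^l_j|\}.\tag{1}$$

The admissible activations of the neuron therefore form the set

$$J^l_j=\{f(s+b^l_j): s\text{ satisfies (1)}\},$$

which is a compact interval because $f$ is continuous.

A *run* on input $x$ is a sequence $a^1=x,a^2,\dots,a^L$ with $a^l_j\in J^l_j$ for all $l\ge2$ and all $j$. To *evaluate* the network is to return, with probability at least $1-\gamma$, the output $a^L$ of some run. The algorithm of [1] does this when each of its estimates has failure probability $\gamma/N$.

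Let $w_l>0$ and $A_l$ be numbers such that, in every run on $x$,

$$\|W^l_j\|\le w_l\max\{1,|u^l_j|\}\quad\text{for all }j,\qquad \|a^l\|\le A_l .$$

The network has *ratio $R$* on $x$ if $w_lA_{l-1}\le R$ for all $l\ge 2$. The algorithm is given the $w_l$, for which the largest row norm of $W^l$ is always a valid choice. It does not need to know the $A_l$.

### B. Quantum Evaluation

The main ingredient compresses a layer whose activations are available only through a noisy circuit.

**Layer summaries.** Let $U$ be a unitary circuit that, controlled on $j\in[n]$, writes a number in a register and may leave garbage elsewhere. Let $V_j$ be the random result of measuring that register. Fix a threshold $\theta>0$ and let $c(v)=\max\{-\theta,\min\{\theta,v\}\}$. Define

$$\mu=\frac1{\theta^2}\sum_j\mathbb E[c(V_j)^2],\qquad \pi(j,v)=\frac{\Pr[V_j=v]\,c(v)^2}{\mu\theta^2}.$$

Prepare a uniform superposition over $j$, apply $U$, and set a flag qubit with amplitude $|c(v)|/\theta$. The flag is set with probability $\mu/n$. Conditioned on it, the pair $(j,v)$ has distribution $\pi$. Amplitude estimation thus estimates $\mu$, and amplitude amplification samples from $\pi$.

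---

**Subroutine 1 (Layer Summary)**

**Inputs:** circuit $U$; threshold $\theta$; failure probability $\gamma$; an integer $P$.

1. Estimate $\mu$ by amplitude estimation with $\lceil32\sqrt n\rceil$ iterations. Let $\hat\mu$ be the median of $O(\log(1/\gamma))$ such estimates. Let $g$ be the least odd integer with $g\ge5\ln(8P/\gamma)$. If $\hat\mu<1/4$, return $H=\emptyset$ and $\hat a^1=\dots=\hat a^g=0$.
2. Set $k=\lceil3\hat\mu\rceil$. Draw $\lceil2k\ln(8n/\gamma)\rceil$ samples from $\pi$, and let $H$ be the set of indices seen.
3. For each $j\in H$, run $U$ once more and record the result as $a_j$.
4. For $p=1$ to $g$, draw a fresh list of $k$ samples $(j_i,v_i)$ from $\pi$, and set
$$\hat a^p=\sum_{j\in H}a_je_j+\frac{\hat\mu\theta^2}{k}\sum_{i:\,j_i\notin H}\frac{e_{j_i}}{c(v_i)},$$
where $e_j$ is the $j$-th standard basis vector.
5. Store the lists and the sparse vectors $\hat a^p$ in qRAM, and store $a_H=(a_j)_{j\in H}$ in an $\ell_2$-BST.

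---

**Lemma 1.** *Let $J_1,\dots,J_n$ be compact intervals, unknown to the algorithm, such that every vector in $J=J_1\times\dots\times J_n$ has norm at most $A$. Suppose $U$ takes time $T_U$ and $\Pr[V_j\notin J_j]\le\gamma/(8n)$ for all $j$. Fix a set $\mathcal Y$ of $P$ vectors in $\mathbb R^n$, and put $\kappa=\min\{n,1+A^2/\theta^2\}$.*

*With probability at least $1-\gamma$, Subroutine 1 takes time $\tilde O(T_U\sqrt{n\kappa})$, its summary has size $\tilde O(\kappa)$, and there is a single vector $a\in J$ such that the following hold for every $y\in\mathcal Y$.*

*(i) The median of $\langle y,\hat a^1\rangle,\dots,\langle y,\hat a^g\rangle$ is within $7\theta\|y\|$ of $\langle y,a\rangle$.*

*(ii) For any $\xi\in(0,1/2)$, a quantum circuit that queries the summary and the entries of $y$ estimates $\langle y,a\rangle$ to within $9\theta\|y\|$ with probability at least $1-\xi$. It takes time $\tilde O(\min\{n,1+A/\theta\}\log(1/\xi))$.*

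Here $\tilde O$ also hides factors of $\log P$. The proof is given in the Methods section. Part (ii) supplies the circuit needed to summarize the next layer.

---

**Subroutine 2 (Sublinear $(\epsilon,\gamma)$-Evaluation)**

**Inputs:** $x$, $W^l$ and $b^l$ in qRAM; the bounds $w_l$; parameters $\epsilon,\gamma>0$.

1. Let $U_1$ be the circuit that returns $x_j$ on input $j$.
2. For $l=1$ to $L-1$ do:
   - Run Subroutine 1 on $U_l$, with threshold $\theta_l=\epsilon/(9w_{l+1})$, failure probability $\gamma/L$ and $P=n_{l+1}$.
   - Define $U_{l+1}$ as follows. On input $j$, apply Lemma 1(ii) to $y=W^{l+1}_j$ with $\xi=\gamma/(8Ln_{l+1})$, deferring all measurements. If the estimate is $s$, write $f(s+b^{l+1}_j)$.
3. Run $U_L$ and return the result.

---

**Theorem 1.** *For a network of ratio $R$, with probability at least $1-\gamma$, Subroutine 2 returns the output of a run in time*

$$\tilde O\Big(\min\{n,\rho\}\,\min\{\sqrt n,\rho\}\sum_l\sqrt{n_l}\Big).$$

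*This is both $\tilde O(\sqrt{LN}\rho^2)$ and $\tilde O(L\min\{\sqrt n\rho^2,n\rho,n^2\})$.*

*Proof.* We maintain the following invariant at the start of iteration $l$. The measurement record determines a partial run $a^1,\dots,a^{l-1}$. On input $j$, the circuit $U_l$ returns a value in the corresponding interval $J^l_j$, except with probability $\gamma/(8Ln_l)$. It takes time $\tilde O(\min\{n,\rho\})$. For $l=1$ the invariant holds with $J^1_j=\{x_j\}$.

Condition on the record so far. Every vector in $\prod_jJ^l_j$ continues the partial run to a full run, and hence has norm at most $A_l$. Moreover $A_l/\theta_l\le9R/\epsilon$. Apply Lemma 1 with $\mathcal Y$ the set of rows of $W^{l+1}$. Except with probability $\gamma/L$, it provides $a^l\in\prod_jJ^l_j$ for which each estimate $s$ has, with probability at least $1-\xi$, error at most

$$9\theta_l\|W^{l+1}_j\|=\epsilon\,\|W^{l+1}_j\|/w_{l+1}\le\epsilon\max\{1,|u^{l+1}_j|\}.$$

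This is (1), so the invariant holds for $l+1$. The circuit $U_{l+1}$ reads only the stored summary, $W^{l+1}$ and $b^{l+1}$, and never calls $U_l$.

Iteration $l$ takes time $\tilde O(\min\{n,\rho\}\sqrt{n_l\min\{n_l,\rho^2\}})$. The failure probabilities of the $L-1$ iterations and the last step sum to at most $\gamma$. Finally, $\sum_l\sqrt{n_l}\le\sqrt{LN}\le L\sqrt n$. ∎

### C. Quantum Training

Number the $S=TM$ samples in the order in which they are processed. Write $\tau\prec t$ if sample $\tau$ belongs to an earlier mini-batch than sample $t$. Absorbing the factor $1/M$ into the step sizes $\eta^{\tau,l}$, the parameters used for sample $t$ are

$$W^{t,l}=W^{0,l}-\sum_{\tau\prec t}\eta^{\tau,l}\delta^{\tau,l}(a^{\tau,l-1})^T,\qquad b^{t,l}=b^{0,l}-\sum_{\tau\prec t}\eta^{\tau,l}\delta^{\tau,l}.\tag{2}$$

A *training run* is defined as in [1].

- The forward pass sets $z^{t,l}_j=s^{t,l}_j+b^{t,l}_j$ and $a^{t,l}_j=f(z^{t,l}_j)$, where $s^{t,l}_j$ approximates $\langle W^{t,l}_j,a^{t,l-1}\rangle$ as in (1).
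- At the output, $\delta^{t,L}=f'(z^{t,L})\,\partial C/\partial a^L$, where $C$ is the cost function.
- For $2\le l<L$, the backward pass sets $\delta^{t,l}_j=f'(z^{t,l}_j)\tilde s^{t,l}_j$, where $\tilde s^{t,l}_j$ approximates $\langle (W^{t,l+1})^T_j,\delta^{t,l+1}\rangle$ as in (1).

In this subsection, $R$ is a known number such that every inner product $\langle y,v\rangle$ occurring in a training run satisfies $\|y\|\|v\|\le R\max\{1,|\langle y,v\rangle|\}$.

The algorithm of [1] avoids storing the weights by storing the vectors $a$ and $\delta$. We avoid storing these vectors too.

**Replaying a neuron.** Let $\hat a$ be one of the sparse vectors in a summary of $a^{t,l-1}$, and let $\hat\delta$ be one in a summary of $\delta^{t,l+1}$. By (2),

$$\langle W^{t,l}_j,\hat a\rangle=\langle W^{0,l}_j,\hat a\rangle-\sum_{\tau\prec t}\eta^{\tau,l}\,\delta^{\tau,l}_j\,\langle a^{\tau,l-1},\hat a\rangle,\tag{3}$$

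$$\langle (W^{t,l+1})^T_j,\hat\delta\rangle=\langle (W^{0,l+1})^T_j,\hat\delta\rangle-\sum_{\tau\prec t}\eta^{\tau,l+1}\,a^{\tau,l}_j\,\langle \delta^{\tau,l+1},\hat\delta\rangle.\tag{4}$$

The inner products inside the sums do not depend on $j$. We keep them in a table, together with the summaries. We *define* $s^{t,l}_j$ and $\tilde s^{t,l}_j$ to be the medians of (3) and (4) over the vectors of the relevant summary.

Apart from the table and the initial weights, these formulas involve only earlier values of the same neuron. Its history can therefore be recomputed deterministically, one sample after another. We call this a *replay*. If the summaries have size $\tilde O(\rho^2)$, a replay takes time $\tilde O(S(S+\rho^2))$. For an input neuron, a replay simply reads the data.

---

**Subroutine 3 (Sublinear $(\epsilon,\gamma)$-Training)**

**Inputs:** samples, labels and initial parameters in qRAM; step sizes; $R,\epsilon,\gamma>0$.

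For $t=1$ to $S$, and for $v=a^{t,1},\dots,a^{t,L-1},\delta^{t,L},\dots,\delta^{t,3}$ in this order, do:

1. Let $U$ be the circuit that computes $v_j$ by a replay.
2. Find $\hat A$ with $\|v\|/2\le\hat A\le\|v\|$, with failure probability $\gamma/(4SL)$.
3. Run Subroutine 1 with $\theta=\epsilon\hat A/(7R)$, failure probability $\gamma/(4SL)$ and $P=N$. If $\hat A=0$, use the zero summary.
4. Replay the neurons in the supports of the summary vectors. Compute the inner products needed in (3) or (4), and add them and the summary to the table.

---

**Theorem 2.** *With probability at least $1-\gamma$, Subroutine 3 takes time $\tilde O(S^2(S+\rho^2)\rho\sqrt{LN})$ and its table specifies a training run. Any weight, bias or activation of that run can then be computed classically in time $\tilde O(S(S+\rho^2))$.*

*Proof.* Suppose that all values defined so far are admissible, and let $v\in\mathbb R^{n_l}$ be the next vector.

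For step 2, find $\beta=\|v\|_\infty$ by quantum maximum finding. If $\beta>0$, apply the estimate in step 1 of Subroutine 1 with threshold $\beta$. Then $\mu=\|v\|^2/\beta^2\ge1$, and equation (5) below gives $|\hat\mu-\mu|\le\mu/4$. Thus $\hat A=\beta\sqrt{\hat\mu/2}$ is suitable. This takes $\tilde O(\sqrt{n_l})$ replays.

Both $v$ and the rows or columns $y$ that will multiply it are determined before its summary is drawn. Apply Lemma 1(i) with $J_j=\{v_j\}$ and $A=\|v\|$, which forces $a=v$. Every median has error at most

$$7\theta\|y\|\le\epsilon\|v\|\|y\|/R\le\epsilon\max\{1,|\langle y,v\rangle|\}.$$

The newly defined values are therefore admissible, including those of neurons that are never replayed.

Since $\|v\|/\theta\le14R/\epsilon$, the summary has size $\tilde O(\min\{n_l,\rho^2\})$. Steps 3 and 4 thus take $\tilde O(\rho\sqrt{n_l})$ replays. Summing over the at most $2SL$ vectors gives the running time and the failure probability. By (2), any weight can be recovered from two replays. ∎

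A prediction on a new input is obtained by appending it as one more sample. The initial weights need not have low rank.

### D. Quantum lower bound

Fix $\epsilon_0=1/160$ and $\gamma=1/3$, and let $C_0$ be a sufficiently large absolute constant. The *clipped ReLU* is the function $\min\{1,\max\{0,z\}\}$.

**Theorem 3.** *Let $n\ge8$, $\epsilon\le\epsilon_0$ and $R\ge C_0\epsilon$. Evaluating ReLU networks of ratio $R$, width at most $n$, depth $O(\log n)$ and $O(n)$ neurons requires*

$$\Omega(\min\{\sqrt n\rho^2,\;n\rho,\;n^2\})$$

*quantum queries. This holds even if the input and all rows and columns of the weights are stored in $\ell_2$-BSTs. For clipped ReLU networks of width at most $n$ and depth at most $L$, with $\epsilon=\epsilon_0$ and $L\ge C_0\log n$, the bound is larger by a factor $\Omega(L/\log n)$.*

### E. Quantum-inspired classical algorithms

The quantum-inspired algorithm of [1] takes time $\tilde O(N\rho^2)$, and exact evaluation takes time $O(E)$. The better of the two is optimal.

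**Theorem 4.** *In the setting of Theorem 3, a classical randomized algorithm requires $\Omega(\min\{n\rho^2,n^2\})$ queries. For the clipped ReLU the bound is again larger by a factor $\Omega(L/\log n)$.*

One might hope that a better classical data structure would close the gap. Under a standard assumption it cannot. The orthogonal vectors conjecture states that, for every $\alpha>0$, no randomized algorithm decides in time $O(m^{2-\alpha})$ whether two sets of $m$ vectors in $\{0,1\}^{\lceil\log^2m\rceil}$ contain an orthogonal pair. It follows from the randomized strong exponential time hypothesis [13]. It was applied to the related problem of detecting firing neurons in [12].

**Proposition 1.** *Assume the orthogonal vectors conjecture, and let $\alpha>0$. No classical algorithm can preprocess a ReLU network in polynomial time and then evaluate it, with $\epsilon=\epsilon_0$, in time $N^{1-\alpha}\,\mathrm{poly}(R)$ on every input on which it has ratio $R$.*

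Theorems 3 and 4 and Proposition 1 are proved in the Methods section.

## III. Discussion

We have determined the quantum and classical complexities of evaluating robust feedforward networks, up to logarithmic factors. For a large constant $\rho$ and logarithmic depth they are $\tilde\Theta(\sqrt N)$ and $\tilde\Theta(N)$. Table I compares the running times.

| | Evaluation | Training |
|---|---|---|
| Standard classical | $E$ | $SE$ |
| Quantum-inspired [1] | $N\rho^2$ | $S^2N\rho^2$ |
| Quantum [1] | $N\rho$ | $S^{1.5}N\rho$ |
| This work | $\sqrt{LN}\,\rho\min\{\sqrt n,\rho\}$ | $S^2(S+\rho^2)\rho\sqrt{LN}$ |

*Table I. Running times without logarithmic factors. In the rows taken from [1], $\rho$ stands for the averaged ratios of that paper divided by $\epsilon$.*

**When the algorithm helps.** For layers of equal width, Theorem 1 improves on $N\rho$ by a factor $\sqrt n/\rho$ when $\rho<\sqrt n$. For $\sqrt n\le\rho\le n$, Theorem 3 shows that estimating the neurons one by one is already optimal. Rows of unit norm acting on dense activations have $R$ of order $\sqrt n$, so no gain should be expected for such networks.

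**Maximum and average ratios.** The worst-case ratio cannot be replaced by the average $R_e$ of the quantities $\|W^l_j\|\|a^{l-1}\|/\max\{1,|u^l_j|\}$. Take the ReLU networks of Theorem 3 with $\epsilon=\epsilon_0$ and $R=\sqrt n$. They have $O(n)$ neurons and require $\Omega(n^{3/2})$ queries. Add disconnected neurons with bias $-1$ until $N=\lceil n^{3/2}\rceil$. Then $R_e=O(1)$, but evaluation requires $\Omega(N)$ quantum queries.

**Training running time.** For bounded ratios, Theorem 2 improves on [1] only when $S\ll(N/L)^{1/3}$, and we do not claim that its dependence on $S$ or $\rho$ is optimal. Its dependence on $N$ is optimal, even with rank-one initial weights.

To see this, take one input equal to $1$, and $n$ hidden ReLU neurons with bias $-1$ and weights $\pm4$, at most one of them positive. Give the output neuron zero weights and bias $1$. Train twice on label $2$, with cost $\frac12(a^L-2)^2$, step size $1$, $M=1$ and $\epsilon=\epsilon_0$. All ratios are $O(1)$. If a positive weight exists, the first update gives its neuron an outgoing weight close to $3$, and the second output exceeds $10$. Otherwise the second output is below $3$. This solves unstructured search, which needs $\Omega(\sqrt n)$ quantum queries [14] and $\Omega(n)$ classical queries.

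**Correlated errors.** The model of [1] leaves open how the errors in (1) arise, and we use this freedom: neurons that read the same summary have correlated errors. If all runs of a network give the same label, we return that label. We do not reproduce the output distribution of a network with independent noise at each neuron, as used in the simulations of [1]. Whether that distribution can be sampled in time $\tilde O(\sqrt N)\,\mathrm{poly}(L,\rho)$ remains open.

## IV. Methods

### A. Quantum primitives

We use the following published results.

- **Amplitude estimation and amplification** [15]. Suppose a circuit sets a flag with probability $p$. With $I$ iterations one obtains $\hat p$ such that $|\hat p-p|\le2\pi\sqrt p/I+\pi^2/I^2$, with probability at least $8/\pi^2$. The state conditioned on the flag can be prepared exactly, with an expected $O(1/\sqrt p)$ uses of the circuit and its inverse.
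- **Mean estimation** [16, Theorem 1.1]. Given a circuit that generates a random variable with unknown standard deviation $\sigma$, an efficient algorithm using it $O(I)$ times estimates the mean to within $\sigma/I$, with probability at least $2/3$.
- **Maximum finding** [17]. The largest of $n$ numbers can be found with $O(\sqrt n)$ queries, with probability at least $1/2$.

Repetition reduces each failure probability to $\xi$ at a cost factor $O(\log(1/\xi))$.

### B. Constructing and using a layer summary

We prove Lemma 1. Five failure events will occur, each of probability at most $\gamma/8$. Put $\xi_0=\gamma/(8n)$.

**Running time.** We have $\mu\le n$. Also $\mathbb E[c(V_j)^2]\le\max_{v\in J_j}v^2+\xi_0\theta^2$, so $\mu\le A^2/\theta^2+1$. Hence $\mu\le\kappa$. Except with probability $\gamma/8$, step 1 gives

$$|\hat\mu-\mu|\le\frac{\sqrt\mu}{5}+\frac1{100}.\tag{5}$$

If $\hat\mu<1/4$, then (5) implies $\mu<1/2$. We call this the empty case. Otherwise (5) implies $\sqrt\mu\ge2/5$, and therefore

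$$|\hat\mu-\mu|\le\frac{\sqrt\mu}4\le\frac{5\mu}8,\qquad \mu\le k=O(\mu).\tag{6}$$

The subroutine draws $\tilde O(\mu)$ samples, each at an expected cost of $O(\sqrt{n/\mu})$ uses of $U$. Restart any attempt that exceeds twice this bound. Except with probability $\gamma/8$, all samples are then obtained with $\tilde O(\sqrt{n\mu})$ uses. Their distribution is unaffected by the restarts. Step 3 takes $\tilde O(\mu)$ further uses. This proves the bounds on time and size.

**The activation vector.** Call $j$ *large* if $\Pr[|V_j|>\theta]\ge1/2$. A large index contributes at least $1/2$ to $\mu$, so there is none in the empty case. Otherwise a sample from $\pi$ has a given large index with probability at least $1/(2k)$. Thus $H$ contains every large index, except with probability $\gamma/8$. Except with probability $n\xi_0=\gamma/8$, every value $a_j$ recorded in step 3 lies in $J_j$.

Now let $j\notin H$. Since $\Pr[|V_j|\le\theta]>1/2>\xi_0$, the interval $J_j$ meets $[-\theta,\theta]$. For $v\in J_j$, the number $c(v)$ lies between $v$ and any point of this intersection. Hence $c(v)\in J_j$. As $J_j$ is convex, it also contains

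$$a_j:=\mathbb E[c(V_j)\mid V_j\in J_j].$$

This completes the definition of $a\in J$. The vector $a$ is fixed before step 4 and does not depend on $y$.

Put $\bar a_j=\mathbb E[c(V_j)]$, so that $\|\bar a\|\le\theta\sqrt\mu$. For $j\notin H$ we have $|a_j-\bar a_j|\le2\theta\xi_0$. Fix $y\in\mathcal Y$ and write

$$\zeta=\theta\|y\|,\qquad D=\sum_{j\notin H}y_ja_j,\qquad \bar D=\sum_{j\notin H}y_j\bar a_j .$$

The Cauchy–Schwarz inequality gives

$$|\bar D|\le\sqrt\mu\,\zeta,\qquad |D-\bar D|\le2\xi_0\sqrt n\,\zeta\le\zeta/4.\tag{7}$$

In the empty case, $|\langle y,a\rangle|=|D|\le\zeta$, so the estimate $0$ satisfies both (i) and (ii). Assume from now on that the case is not empty.

**Proof of (i).** For one list in step 4, let $Y_i=\hat\mu\theta^2y_{j_i}/c(v_i)$ if $j_i\notin H$, and let $Y_i=0$ otherwise. Write $\bar Y$ for their average, so that

$$\langle y,\hat a^p\rangle=\sum_{j\in H}y_ja_j+\bar Y .$$

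From the definition of $\pi$ and from (6),

$$\mathbb E Y_i=\frac{\hat\mu}{\mu}\bar D,\qquad \mathbb E Y_i^2\le\Big(\frac{\hat\mu}\mu\Big)^2\mu\zeta^2\le3k\zeta^2 .$$

Since $|\hat\mu/\mu-1|\le1/(4\sqrt\mu)$, equation (7) gives $|\mathbb EY_i-D|\le\zeta/2$. Call the list *good for $y$* if

$$|\bar Y-D|\le7\zeta\qquad\text{and}\qquad\frac1k\sum_iY_i^2\le36k\zeta^2 .$$

The variance of $\bar Y$ is at most $3\zeta^2$. By the inequalities of Chebyshev and Markov, each condition fails with probability at most $1/12$. By Hoeffding's inequality, a majority of the $g$ lists are good, except with probability $e^{-2g/9}\le\gamma/(8P)$. A union bound over $\mathcal Y$ proves (i).

**Proof of (ii).** The summary is now fixed. For each list, apply mean estimation to $Y_i$ with $i$ uniform in $[k]$, using $I=\lceil6\sqrt k\rceil$. For a good list the standard deviation is at most $6\sqrt k\,\zeta$, so this estimates $\bar Y$ to within $\zeta$. The median over the lists is then within $8\zeta$ of $D$.

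It remains to estimate $\sum_{j\in H}y_ja_j$, and we may assume $a_H\neq0$. If $\|a_H\|/\theta\ge n$, compute the sum exactly. Otherwise use the $\ell_2$-BST to sample $j\in H$ with probability $a_j^2/\|a_H\|^2$. The variable $\|a_H\|^2y_j/a_j$ has the required mean, and its standard deviation is at most $\|a_H\|\|y\|$. Mean estimation with $I=\lceil\|a_H\|/\theta\rceil$ gives error at most $\zeta$.

Run each of these $g+1$ estimates with failure probability $\xi/(g+1)$. The total error is at most $9\zeta$. Since $k=O(\kappa)$ and $\|a_H\|\le A$, the running time is as claimed. ∎

### C. A family of hard networks

We first take $\epsilon=\epsilon_0$ and let $f$ be the ReLU.

**Gates that tolerate errors.** A *gate* is a pair of neurons with the same incoming weights and with biases $-1$ and $-2$. Its *value* is the first activation minus the second. Let $u$ be their common inner product. By (1), the following hold in every run.

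- If $u\le0$, both activations are exactly zero. The gate is *off*.
- If $3\le u\le10$, each error is at most $1/16$. Both activations are at most $10$, and the value lies in $[7/8,9/8]$. The gate is *on*.

Suppose two gates, each on or off, have values $y$ and $y'$. A gate with $u=4y$ copies the first. A gate with $u=4y+4y'$ computes their OR. A gate with $u=4y-6y'$ computes "the first and not the second". In each case $u\le0$ or $3\le u\le10$, so errors do not accumulate. An XOR is the OR of two gates of the last kind, at most one of which is on. All these rows have norm less than $11$.

**The networks.** For a real number $r\ge2$, set

$$k=\lfloor\min\{n/8,r^2\}\rfloor,\qquad h=\lfloor n/(4k)\rfloor,\qquad d=4k,\qquad\Delta=\lceil d/r\rceil .$$

These parameters satisfy

$$\frac n8\le kh\le\frac n4,\qquad \tfrac12\min\{d,r\}\le\frac d\Delta\le r,\qquad \Delta\le\min\{d/2,\,3\sqrt d\}.\tag{8}$$

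The input is the all-ones vector in $\mathbb R^d$. The second layer has $k$ groups of $h$ gates, which we call *candidates*. Each candidate has weight vector $2\sigma/\Delta$, for its own unknown $\sigma\in\{\pm1\}^d$. It is promised to be either *inactive*, with $\sum_i\sigma_i=0$, or *active*, with $\sum_i\sigma_i=2\Delta$. Its inner product is accordingly $0$ or $4$. Each group is promised to contain at most one active candidate.

The later layers compute the OR of each group, and then the XOR of the $k$ results, using binary trees. The output is the first neuron of the last gate. In every run it is $0$ if the number of active candidates is even, and greater than $1$ if that number is odd.

The network has width at most $n$, depth $O(\log n)$ and $O(n)$ neurons. Taking $w_l$ to be the largest row norm, we have $w_2A_1=2d/\Delta\le2r$. In each layer after the input, at most $k$ gates are on, so $A_l\le15\sqrt k\le15r$. The network therefore has ratio $165r$.

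**Smaller tolerances.** For $\epsilon<\epsilon_0$, multiply the input and all biases by $\lambda=\epsilon/\epsilon_0$. The ReLU is positively homogeneous, and

$$\epsilon\max\{1,\lambda|u|\}/\lambda\le\epsilon_0\max\{1,|u|\}.$$

Every run of the scaled network is therefore $\lambda$ times a run of the original network at tolerance $\epsilon_0$. Choosing $r=\epsilon_0R/(165\epsilon)$ gives ratio $R$. For large enough $C_0$ we have $r\ge2$ and $r=\Theta(\rho)$.

**Greater depth.** For the clipped ReLU at $\epsilon=\epsilon_0$, a single neuron with bias $-1$ serves as a gate, and its value is exactly $0$ or $1$. A neuron with zero weights and bias $2$ has value exactly $1$, so the all-ones input can be regenerated in any layer.

Place $B=\Theta(L/\log n)$ copies of the construction one after another, each with its own unknown signs. Carry the XOR of their outputs along, using at most two more gates per layer. The width is at most $d+kh+2\le n$. Every layer has norm at most $\sqrt{d+k+2}\le2\sqrt d\le4r$, and every row has norm at most $\max\{8,2r/\sqrt d\}$. The ratio is thus at most $32r\le R$.

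In both constructions, evaluation determines the parity of the number of active candidates among $K$ groups, where $K=k$ or $K=kB$. The magnitudes of all weights are the same throughout the family. A query to any $\ell_2$-BST can therefore be simulated with $O(1)$ queries to the signs.

### D. Proof of Theorem 3

We use Ambainis's adversary bound [18], in the following form. Let $X$ and $X'$ be sets of inputs with different answers, with a relation between them. Suppose each element of $X$ is related to at least $m$ elements of $X'$, of which at most $\ell$ differ from it in any given position. Suppose the same holds from $X'$ to $X$ with parameters $m'$ and $\ell'$. Then $\Omega(\sqrt{mm'/(\ell\ell')})$ quantum queries are necessary.

Let $X$ consist of the inputs with exactly $K_0=\lfloor K/2\rfloor$ active candidates, and $X'$ of those with $K_0+1$. Relate two inputs if the second arises from the first by changing $\Delta$ signs of one candidate from $-1$ to $+1$. Counting gives

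$$m=(K-K_0)\,h\binom{d/2}{\Delta},\qquad \ell=\binom{d/2-1}{\Delta-1},$$

$$m'=(K_0+1)\binom{d/2+\Delta}{\Delta},\qquad \ell'=\binom{d/2+\Delta-1}{\Delta-1}.$$

Hence

$$\sqrt{\frac{mm'}{\ell\ell'}}\ge\frac{K\sqrt h\,d}{4\Delta}=\frac Kk\cdot\frac{\sqrt{kh}\,\sqrt k\,d}{4\Delta}.$$

By (8), this is $\Omega\big((K/k)\sqrt n\,\min\{\sqrt n,r\}\min\{n,r\}\big)$. The product after $K/k$ equals $\min\{\sqrt n r^2,nr,n^2\}$, and $r=\Theta(\rho)$. ∎

### E. Proof of Theorem 4

Let $\mathcal D_0$ and $\mathcal D_1$ be the uniform distributions on inactive and active sign vectors. Under either one, the successive new signs read from a candidate are draws without replacement, whichever positions are chosen.

Suppose at most $d/4$ signs have been read. Under $\mathcal D_0$, the next sign is $+1$ with a probability $p_0\in[1/3,2/3]$. Given the same history, the probability under $\mathcal D_1$ is larger by at most $4\Delta/(3d)$. The relative entropy contributed by this draw is therefore at most

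$$\frac{(4\Delta/(3d))^2}{p_0(1-p_0)}\le\frac{8\Delta^2}{d^2}.$$

Put $q_0=\lfloor d/3600\rfloor$. By the chain rule, Pinsker's inequality and (8), the distributions of the first $q_0$ draws have total variation distance at most $2\sqrt{q_0}\,\Delta/d\le1/10$.

Suppose an algorithm makes at most $Kh(q_0+1)/10$ sign queries. Draw all $Kh$ candidates independently from $\mathcal D_0$. By averaging and Markov's inequality, some fixed candidate is read more than $q_0$ times with probability at most $1/10$.

Now draw that candidate from $\mathcal D_1$ instead. Couple its first $q_0$ draws optimally, and keep all other randomness the same. The two executions differ with probability at most $1/5$. But the correct answers differ, so an algorithm with error $1/3$ must have output distributions at distance at least $1/3$. This is a contradiction.

The number of queries is therefore $\Omega(Khd)=\Omega\big((K/k)\,n\min\{n,r^2\}\big)$. ∎

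### F. Proof of Proposition 1

Suppose such an algorithm exists, with preprocessing time $O(N^b)$ for some $b\ge1$. Take two sets of $m$ vectors in dimension $d=\lceil\log^2m\rceil$. Split the first set into blocks of $n=\lceil m^{1/(2b)}\rceil$ vectors. For each block and each $i\le\lceil\log_2n\rceil+1$, choose $\Theta(\log m)$ random subsets, keeping each vector independently with probability $2^{-i}$.

For each nonempty subset, build a network with input $(x,1)$. It has one gate with inner product $4-4\langle y,x\rangle$ for each vector $y$ in the subset, followed by a tree of OR gates. The network has $O(n+d)$ neurons. If at most one vector of the subset is orthogonal to $x$, it has ratio $O(d)$, and its output is nonzero exactly when there is such a vector.

Preprocess each network $O(\log m)$ times independently. Evaluate each copy on every $x$ in the second set, stopping at the time allowed for ratio $O(d)$. Accept if, for some network and some $x$, a majority of the copies return a nonzero output.

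If there is no orthogonal pair, every evaluation satisfies the ratio bound, and we reject with high probability. Otherwise some $x$ has $p\ge1$ orthogonal partners in some block. A subset of density $2^{-i}\in(1/(4p),1/(2p)]$ contains exactly one of them with probability at least $1/8$. So we accept with high probability.

The total time is

$$\tilde O\Big(\frac mn\,n^b+\frac{m^2}{n}\,n^{1-\alpha}\Big)=\tilde O\big(m^{3/2}+m^{2-\alpha/(2b)}\big),$$

which contradicts the conjecture. ∎
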